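# Optimal pictures of high dimensional random walks with comparison to PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Training trajectories of neural networks are often drawn in the plane of their first two principal components. Antognini and Sohl-Dickstein showed that for a high dimensional random walk this picture is a Lissajous curve which keeps most of the variance. In this paper we determine how much better any other picture, linear or not, can preserve distances. We prove that the least distortion of a planar picture of an $n$ step walk is $\Theta(\log n)$, whereas the Lissajous curve has distortion $\Omega(n^{3/2})$. This is a case of a formula which gives, up to a factor depending only on $k\ge2$, the least distortion in $\mathbb R^k$ of every trajectory whose distances are a nondecreasing function of the time lag. We obtain the optimal planar distortion for walks with momentum, with drift, in a quadratic potential, and with any decaying step size. The formula also shows that the real line with the metric $|s-t|^{1/k+\varepsilon}$ has least distortion $\Theta(1/\varepsilon)$ in $\mathbb R^k$.

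## 1 Introduction

The parameters of a neural network move through a space with millions of dimensions, and a plot of their trajectory has two. Lorch (2016) and Li et al. (2018) choose these two by principal component analysis (PCA). Building on Moore and Ahmed (2017), Antognini and Sohl-Dickstein (2018) worked out what this method does to a high dimensional random walk. Two components hold about three quarters of the variance, and the picture is a Lissajous curve.

The Lissajous curve is a poor record of the distances between iterates, since it shrinks every step by a factor of order at least $\sqrt n$. Antognini and Sohl-Dickstein suggest that drawing a loss landscape in so few dimensions may be futile. For their model trajectories the corresponding question can be made precise. How much of the error is due to PCA, and how much is forced by the plane? We measure the error by distortion, which is the product of the largest expansion and the largest contraction of a distance.

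The qualitative answer is known. In high dimensions a random walk approaches the Wiener spiral, whose metric is $\sqrt{|s-t|}$ (Kabluchko and Marynych, 2022). Assouad (1983) and Kahane (1981) showed that this curve can be drawn in finitely many dimensions with bounded distortion. For $\theta<1$, the line with the metric $|s-t|^\theta$ has bounded distortion in $\mathbb R^k$ exactly when $\theta>1/k$. The failure at the endpoint follows from a theorem of Väisälä (1981); see Kapovich (2026). Herron and Meyer (2012) and David and Vellis (2020) find the corresponding dimension thresholds for general quasi-arcs. A random walk drawn in the plane lies exactly at the endpoint, where the usual volume count gives only a constant lower bound. Naor and Ren (2026, Remark 10) point out that the planar distortion must diverge as $\theta$ decreases to $1/2$. To our knowledge, neither the rate of this divergence nor the growth with $n$ at $\theta=1/2$ has been determined.

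In this paper we determine both. More generally, suppose that iterates $u$ steps apart are at distance $\rho(u)$, with $\rho$ nondecreasing. We prove that for every $k\ge2$ the least distortion of an $n$ step trajectory in $\mathbb R^k$ is, up to a factor depending only on $k$,

$$
\max_{1\le m\le n}\ \frac{m^{1/k}}{\rho(m)}\sum_{u=1}^m\frac{\rho(u)}{u^{1+1/k}} .
$$

For a random walk in the plane this is the harmonic sum. The lower bound is a packing inequality that needs no control of the expansion: points in the plane with $\|\mathbf p_s-\mathbf p_t\|\ge\sqrt{|s-t|}$ for $0\le s,t\le n$ must have diameter $\Omega(\sqrt n\log n)$. We then evaluate the formula for the other processes considered by Antognini and Sohl-Dickstein, compare the optimum to PCA, and treat decaying step sizes.

The closest precedent for our lower bound is the work of Bădoiu et al. (2006), continued by de Berg et al. (2010). They bound the space needed to draw an ultrametric by applying isoperimetry recursively to its clusters, and we borrow this recursion. Their clusters are well separated, whereas consecutive pieces of a walk touch. Our main new ingredient is a family of cutoff functions that separates touching pieces at a total cost independent of the number of scales. Our construction is the curve of Peano (1890) with gaps opened in it, in the spirit of Osgood (1903). The device of choosing between a straight and a folded replacement at each stage comes from Rohde (2001).

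## 2 Pictures of random walks in flat space

### 2.1 Preliminaries

Consider a trajectory $\mathbf x_0,\dots,\mathbf x_n$ in $\mathbb R^d$ with pairwise distances $d_{st}$. A *picture* of it is any sequence of distinct points $\mathbf p_0,\dots,\mathbf p_n$ in $\mathbb R^k$. The distortion of the picture is

$$
\max_{s\ne t}\frac{\|\mathbf p_s-\mathbf p_t\|}{d_{st}}\cdot\max_{s\ne t}\frac{d_{st}}{\|\mathbf p_s-\mathbf p_t\|},
$$

and $D_k$ denotes its infimum over all pictures. We fix $k\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $k$.

For a random trajectory we use the root mean square distances, $d_{st}^2=\mathbb E\|\mathbf x_s-\mathbf x_t\|^2$. The random walk in flat space is

$$
\mathbf x_t=\mathbf x_{t-1}+\boldsymbol\xi_t ,
$$

where the $\boldsymbol\xi_t$ are independent and identically distributed, with mean zero and $\mathbb E\|\boldsymbol\xi_t\|^2=1$. It has $d_{st}=\sqrt{|s-t|}$.

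These distances describe a single realization as soon as the dimension is logarithmic in $n$. Suppose that each difference $\mathbf x_s-\mathbf x_t$ has the form $\mathbf m+\mathbf g$, where $\mathbf m$ is deterministic, $\mathbf g\sim\mathcal N(\mathbf 0,\Sigma)$, and

$$
\operatorname{Tr}\Sigma\ge75\log(n+1)\,\|\Sigma\|. \tag{1}
$$

Let $\zeta=3\log(n+1)$. By Lemma 1 of Laurent and Massart (2000) and the Gaussian tail bound, each of the inequalities

$$
\bigl|\|\mathbf g\|^2-\operatorname{Tr}\Sigma\bigr|\le2\sqrt{\zeta\operatorname{Tr}(\Sigma^2)}+2\zeta\|\Sigma\|,
\qquad
|\langle\mathbf m,\mathbf g\rangle|\le\|\mathbf m\|\sqrt{2\zeta\|\Sigma\|}
$$

fails with probability at most $2e^{-\zeta}$. Together they put $\|\mathbf m+\mathbf g\|^2$ between $1/5$ and $9/5$ times its mean. With probability at least $1-2/(n+1)$, then, replacing $d_{st}$ by the realized distances changes the distortion of every picture by a factor of at most 3. For isotropic $\Sigma$, Eq. 1 reads $d\ge75\log(n+1)$.

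We carry out the analysis for a general dependence on the lag, since Section 3 needs it. A *profile* is a positive function $\rho$ on the positive integers such that $\rho(u)$ is nondecreasing and $\rho(u)/u$ is nonincreasing. Equivalently,

$$
\rho(u)\ge\rho(T)\min(1,u/T)\qquad\text{for all }u,T\ge1. \tag{2}
$$

We set $\rho(0)=0$ and take $d_{st}=\rho(|s-t|)$. The condition on $\rho(u)/u$ loses no generality. If $\rho$ is nondecreasing and $\rho(|s-t|)$ is a metric, the triangle inequality shows that the profile $\sup_{v\ge u}u\rho(v)/v$ lies between $\rho(u)$ and $2\rho(u)$.

Define

$$
A(m)=\sum_{u=1}^m\frac{\rho(u)}{u^{1+1/k}},
\qquad
\Delta=\max_{1\le m\le n}\frac{m^{1/k}A(m)}{\rho(m)} .
$$

Our aim is to show that $D_k\asymp\Delta$. It helps to group the lags by powers of $N=3^k$, so we write

$$
w_j=\frac{\rho(N^j)}{3^j},\qquad S_j=w_0+\dots+w_j .
$$

By Eq. 2, the lags $N^{i-1}<u\le N^i$ contribute $\asymp w_i$ to $A$, and $w_{i+1}\asymp w_i$. Therefore

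$$
A(m)\asymp S_j\qquad\text{for }N^j\le m<N^{j+1}. \tag{3}
$$

### 2.2 Selection of time scales

For the lower bound, fix $m\ge1$, a nonempty set $X\subseteq\{0,\dots,m\}$, and points of $\mathbb R^k$ satisfying

$$
\|\mathbf p_s-\mathbf p_t\|\ge\rho(|s-t|)\qquad(s,t\in X). \tag{4}
$$

We first pass to a set of scales along which $\rho(u)$ and $u/\rho(u)$ both grow geometrically.

Let $J=\lfloor\log_Nm\rfloor$. Call $j\in\{0,\dots,J\}$ *dominant* if $w_i\le2^{|i-j|}w_j$ for every $i\in\{0,\dots,J\}$. Given $i$, choose $j$ to maximize $2^{-|i-j|}w_j$. This $j$ is dominant by the triangle inequality, and $w_i\le2^{-|i-j|}w_j$. Summing over $i$ shows that the dominant indices carry at least a third of $S_J$. We keep the dominant indices in one residue class modulo 4, chosen so that they carry at least $S_J/12$.

For dominant $i<j$, the ratio $w_j/w_i$ lies between $2^{-(j-i)}$ and $2^{j-i}$. Hence

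$$
\frac{\rho(N^j)}{\rho(N^i)}\ge\Bigl(\frac32\Bigr)^{j-i},
\qquad
\frac{N^j/\rho(N^j)}{N^i/\rho(N^i)}\ge\Bigl(\frac N6\Bigr)^{j-i}\ge\Bigl(\frac32\Bigr)^{j-i},
$$

where the last step uses $k\ge2$. Let $T_1<\dots<T_q$ be the values of $N^j$ at the indices we kept, and put

$$
r_l=\frac{\rho(T_l)}8,\qquad a_l=\frac{T_l}{r_l},\qquad z_l=\frac{r_l}{T_l^{1/k}} .
$$

Since $(3/2)^4>4$, we have

$$
r_{l+1}\ge4r_l,\qquad a_{l+1}\ge4a_l,\qquad\sum_{l=1}^qz_l\ge\frac{S_J}{96}\gtrsim A(m). \tag{5}
$$

We also set $r_0=0$ and $r_{q+1}=4r_q$. Eqs. 2 and 4 imply that, for $1\le l\le q$,

$$
\|\mathbf p_s-\mathbf p_t\|<8r_l
\quad\Longrightarrow\quad
|s-t|\le\frac{a_l}8\|\mathbf p_s-\mathbf p_t\|. \tag{6}
$$

### 2.3 An isoperimetric lower bound

For $Z\subseteq X$, let $U_l(Z)$ be the union of the open balls of radius $r_l/4$ around the points $\mathbf p_t$ with $t\in Z$. The idea is that a piece of the trajectory of duration $T_l$ needs an empty collar of width about $r_l$. Isoperimetry bounds the volume of this collar from below. We must show that the collars from different scales add up, even though neighboring pieces touch.

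Let $\varphi$ be the piecewise linear function with $\varphi(0)=0$ that has slope $a_l$ on $(r_{l-1},r_l)$ for $l\le q$, and slope $a_q$ beyond $r_q$. By Eq. 5 it is convex, and

$$
\varphi(r_l/4)\le T_l/4,\qquad\varphi(r_l)\ge3T_l/4. \tag{7}
$$

Fix a nonempty $Y\subseteq X$ and an index $1\le h\le q+1$. For $1\le l<h$, the *pieces of level $l$* are the nonempty sets $Y\cap[iT_l,(i+1)T_l)$ with $i$ an integer. To each piece $Z$ of level $l$ we attach the cutoff function

$$
g_{l,Z}(\mathbf y)=\Bigl(\frac{T_l}2-\min_{s\in Y}\bigl[\operatorname{dist}(s,Z)+\varphi(\|\mathbf y-\mathbf p_s\|)\bigr]\Bigr)_+,
\qquad\mathbf y\in\mathbb R^k, \tag{8}
$$

where $\operatorname{dist}(s,Z)$ is measured in time. This function is Lipschitz and compactly supported. By Eq. 7 it is at least $T_l/4$ on $U_l(Z)$.

The Gagliardo–Nirenberg–Sobolev inequality states that $\|g\|_{L^{k/(k-1)}}\le\int\|\nabla g\|$ for every compactly supported Lipschitz function $g$ on $\mathbb R^k$ (see Evans and Gariepy, 1992). It gives

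$$
\frac1{a_l}\int\|\nabla g_{l,Z}\|\ge\frac{r_l}4\operatorname{vol}\bigl(U_l(Z)\bigr)^{1-1/k}. \tag{9}
$$

We now bound the sum of these gradients at a point $\mathbf y$. Let $s_0\in Y$ minimize $\|\mathbf y-\mathbf p_{s_0}\|$, and call this distance $\delta$. Suppose that $g_{l,Z}(\mathbf y)>0$. Let $s$ be any minimizer in Eq. 8, and write $R=\|\mathbf y-\mathbf p_s\|$. We need three facts.

First, $\varphi(R)<T_l/2$, so Eq. 7 gives $\delta\le R<r_l$. In particular $\mathbf y\in U_h(Y)$, because $r_l\le r_h/4$.

Second, $\|\mathbf p_s-\mathbf p_{s_0}\|<2r_l$, so $|s-s_0|\le T_l/4$ by Eq. 6. As $\operatorname{dist}(s,Z)<T_l/2$, we get $\operatorname{dist}(s_0,Z)<T_l$. Thus at most three cutoff functions of level $l$ are positive at $\mathbf y$.

Third, $R\le2\delta$. Suppose instead that $\delta<R/2$, and choose $i$ with $r_{i-1}<R/2\le r_i$. Then $\|\mathbf p_s-\mathbf p_{s_0}\|\le2R\le4r_i$, so Eq. 6 gives $|s-s_0|\le a_iR/4$. On the other hand,

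$$
\varphi(R)-\varphi(\delta)\ge\varphi(R)-\varphi(R/2)\ge a_iR/2 .
$$

Replacing $s$ by $s_0$ would strictly decrease the bracket in Eq. 8, which is a contradiction.

Each cutoff is the maximum of zero and finitely many Lipschitz functions. At almost every $\mathbf y$, its gradient therefore vanishes if the cutoff does, and otherwise has norm $\varphi'(R)$ for a minimizing $s$. At a point where some cutoff is positive, let $i$ be the least index with $\delta<r_i$. Levels $l<i$ contribute nothing. At level $i$ we have $R<r_i$, so the gradient has norm at most $a_i$. At every level $l>i$ the third fact gives $R<2r_i<r_{i+1}$, so the gradient has norm at most $a_{i+1}$. By Eq. 5,

$$
\sum_{l<h}\sum_Z\frac{\|\nabla g_{l,Z}(\mathbf y)\|}{a_l}
\le3\Bigl(1+\sum_{i<l<h}\frac{a_{i+1}}{a_l}\Bigr)\le7 .
$$

The left side vanishes almost everywhere outside $U_h(Y)$. Integrating and using Eq. 9, we find that the collars do add up:

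$$
\operatorname{vol}U_h(Y)\ge\frac1{28}\sum_{l<h}r_l\sum_Z\operatorname{vol}\bigl(U_l(Z)\bigr)^{1-1/k}. \tag{10}
$$

It remains to solve this recursion. For $l\le q$, let $\beta_l^k$ be the minimum of $\operatorname{vol}U_l(Z)/|Z|$ over all nonempty $Z\subseteq X$ that lie within $T_l$ consecutive integers. Such a set has $|Z|\le T_l$, and so

$$
\operatorname{vol}\bigl(U_l(Z)\bigr)^{1-1/k}\ge\beta_l^{k-1}\,|Z|\,T_l^{-1/k}.
$$

Eq. 10 now gives, for every $Y$ and every $h\le q+1$,

$$
\operatorname{vol}U_h(Y)\ge\frac{|Y|}{28}\sum_{l<h}z_l\beta_l^{k-1}. \tag{11}
$$

In particular $\beta_h^k\ge\frac1{28}\sum_{l<h}z_l\beta_l^{k-1}$ for $h\le q$. Since $U_h(Z)$ contains a ball of radius $r_h/4$, we also have $\beta_h\gtrsim z_h$, that is, $\beta_h^k\gtrsim z_h\beta_h^{k-1}$. Averaging the two bounds, there is a $\kappa>0$ depending only on $k$ such that

$$
\beta_h^k\ge F_h,\qquad\text{where }F_h=k\kappa\sum_{l\le h}z_l\beta_l^{k-1},\quad F_0=0 .
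$$

By concavity of the $k$th root,

$$
F_h^{1/k}-F_{h-1}^{1/k}\ge\frac{F_h-F_{h-1}}{kF_h^{1-1/k}}
=\kappa z_h\frac{\beta_h^{k-1}}{F_h^{1-1/k}}\ge\kappa z_h .
$$

Summing over $h$ and using Eq. 5 gives $F_q\gtrsim A(m)^k$. We finally apply Eq. 11 with $Y=X$ and $h=q+1$, where the balls have radius $r_q\le\rho(m)$. This proves the following.

**Packing inequality.** *For every profile, every $X\subseteq\{0,\dots,m\}$, and all points of $\mathbb R^k$ satisfying Eq. 4,*

$$
\operatorname{vol}\Bigl(\bigcup_{t\in X}B\bigl(\mathbf p_t,\rho(m)\bigr)\Bigr)\gtrsim|X|\,A(m)^k. \tag{12}
$$

When $X=\{0,\dots,m\}$, the diameter of the points is at least $\rho(m)$. The union then lies in a ball whose radius is twice that diameter, so

$$
\operatorname{diam}\{\mathbf p_0,\dots,\mathbf p_m\}\gtrsim m^{1/k}A(m). \tag{13}
$$

A picture with distortion $D$ can be scaled so that Eq. 4 holds and this diameter is at most $D\rho(m)$ for every $m\le n$. Hence $D_k\gtrsim\Delta$.

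### 2.4 Construction of an optimal picture

By the *box* of a step we mean the axis-parallel box that has the two ends of the step as opposite corners. We begin with a folded path through a cube. For every $k\ge1$ and $0<\varepsilon\le1/4$, there is a path $\mathbf c_0,\dots,\mathbf c_N$ of $N=3^k$ steps from $\mathbf 0$ to $(3,\dots,3)$ with the following properties.

- **(a)** In each coordinate, each step joins a point of $[e,e+\varepsilon]$ and a point of $[e+1-\varepsilon,e+1]$, for some $e\in\{0,1,2\}$.
- **(b)** The points $\mathbf c_1,\dots,\mathbf c_{N-1}$ lie in $[\varepsilon,3-\varepsilon]^k$.
- **(c)** The boxes of the steps have disjoint interiors, and any two that are not consecutive are separated by at least $\varepsilon$ in some coordinate.

For $k=1$ take $0,1,2,3$. To add a dimension, make three passes along the $k$-dimensional path: forward, backward, and forward. At the two junctions between passes, replace $(3,\dots,3)$ by $(3-\varepsilon,\dots,3-\varepsilon)$ and $\mathbf 0$ by $(\varepsilon,\dots,\varepsilon)$. This preserves (a) and only shrinks boxes. During pass $e=0,1,2$, let the new coordinate take the values

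$$
e,\ \ e+1-\varepsilon,\ \ e+\varepsilon,\ \ \dots,\ \ e+1-\varepsilon,\ \ e+\varepsilon,\ \ e+1,
$$

which is possible because $N$ is odd. Properties (a) and (b) are immediate, and (c) holds within a pass by induction. In the new coordinate, the boxes of pass $e$ lie in $[e,e+1]$. All but the first lie in $[e+\varepsilon,e+1]$, and all but the last lie in $[e,e+1-\varepsilon]$. This gives (c) between different passes.

We return to $k\ge2$. Let $J$ now be the least integer with $N^J\ge n$, and put

$$
L_j=3^jS_j,\qquad
\varepsilon_j=\frac{w_j}{4S_j},\qquad
b_j=\frac{\rho(N^j)}{2N},\qquad
K=\max_{j\le J}\frac{S_j}{w_j}.
$$

Then $\rho(N^j)\le L_j\le K\rho(N^j)$. Eq. 3 and $w_{j+1}\asymp w_j$ give $K\lesssim\Delta$.

A *block of level $j$* is a time interval $[iN^j,(i+1)N^j]\subseteq[0,N^J]$ with $i$ an integer. Its box is spanned by the pictures of its two endpoints. We define the picture from the top level down, starting from $\mathbf p_0=\mathbf 0$ and $\mathbf p_{N^J}=(L_J,\dots,L_J)$. We will maintain, for every side length $\ell$ of every box of level $j$,

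$$
L_j\le\ell\le NK\rho(N^j). \tag{14}
$$

This holds at level $J$.

A block of level $j\ge1$ has $N$ children, and we place their endpoints one coordinate at a time. Suppose that coordinate $\nu$ runs from $y$ to $y'$ across the block, and let $\ell=|y'-y|$. At the $i$th subdivision time we give it the value

$$
\begin{cases}
y+(y'-y)\,i/N, & \text{if }\ell\ge NL_{j-1}\quad\text{(straight)},\\[2pt]
y+(y'-y)\,(\mathbf c_i)_\nu/3, & \text{otherwise}\quad\text{(folded)},
\end{cases}
$$

where the folded path has parameter $\varepsilon_j$.

In a straight coordinate the children have side $\ell/N$. This is at least $L_{j-1}$, and it is at most $K\rho(N^j)\le NK\rho(N^{j-1})$. In a folded coordinate, (a) shows that their sides are at most $\ell/3<NL_{j-1}\le NK\rho(N^{j-1})$, and at least

$$
(1-2\varepsilon_j)\frac{L_j}3\ge3^{j-1}(S_j-w_j)=L_{j-1}.
$$

Thus Eq. 14 persists.

Next we measure the gaps. In a straight coordinate $\ell/N\ge b_j$, and in a folded coordinate $\varepsilon_j\ell/3\ge\rho(N^j)/12\ge b_j$. By (b), every new point therefore lies in the parent box, at distance at least $b_j$ from each face. Moreover, the children's boxes have disjoint interiors, and nonconsecutive ones are at least $b_j$ apart. If some coordinate is straight, that coordinate alone shows this. Otherwise it follows from (c).

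The boxes are thus nested, and the boxes of any one level have disjoint interiors. Two consecutive boxes share a corner, so along some axis they extend from that corner in opposite directions.

We claim that *any* two distinct nonconsecutive boxes of level $j-1$ are at least $b_j$ apart. We use downward induction on $j$. We have just shown the claim when the boxes have the same parent. If their parents are distinct and nonconsecutive, the distance is at least $b_{j+1}\ge b_j$. If their parents are consecutive, take an axis along which the parents extend in opposite directions from their common corner. At least one of the two children does not contain the time shared by the parents. Both of its endpoints, and hence its whole box, are at least $b_j$ from the common corner along this axis. The other child lies on the opposite side, which proves the claim.

Now consider two times with lag $u=|s-t|\ge1$. Let $j$ be least with $N^j\ge u$. The times lie in one block of level $j$ or in two consecutive ones. By Eq. 14, $\|\mathbf p_s-\mathbf p_t\|\le2\sqrt k\,NK\rho(N^j)$, and $\rho(N^j)\le N\rho(u)$.

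For the reverse inequality, if $u\le2$ then some coordinate changes by at least $uL_0\ge\rho(u)$. If $u\ge3$, choose $1\le j\le J$ with $2N^{j-1}<u\le2N^j$. The times lie in distinct nonconsecutive blocks of level $j-1$, so their pictures are at least $b_j\ge\rho(u)/(4N)$ apart. In all cases,

$$
\frac{\rho(|s-t|)}{4N}\le\|\mathbf p_s-\mathbf p_t\|\le2\sqrt k\,N^2K\,\rho(|s-t|). \tag{15}
$$

Since $K\lesssim\Delta$, this matches the bound of Section 2.3 and gives our main result.

**Distortion formula.** *For every $k\ge2$, every $n\ge1$, and every profile $\rho$, the least distortion in $\mathbb R^k$ of the metric $\rho(|s-t|)$ on $\{0,\dots,n\}$ satisfies*

$$
D_k\asymp\max_{1\le m\le n}\ \frac{m^{1/k}}{\rho(m)}\sum_{u=1}^m\frac{\rho(u)}{u^{1+1/k}} . \tag{16}
$$

The picture we built lies in a cube of side $L_J\asymp n^{1/k}A(n)$, so Eq. 13 is sharp for every profile as well.

### 2.5 The plane costs a logarithm

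The random walk in flat space has $\rho(u)=\sqrt u$. For $k=2$, the right side of Eq. 16 is $\sum_{u\le n}1/u$, and therefore

$$
D_2\asymp\log(n+1). \tag{17}
$$

For $k\ge3$ we have $A(m)\asymp m^{1/2-1/k}$, and we recover the known fact that $D_k\asymp1$. On a line the least distortion is $\sqrt n$, because $n+1$ points with unit separation span a length of at least $n$, and $p_t=t$ attains the bound. The best pictures in one, two and three dimensions thus have distortions of order $\sqrt n$, $\log n$ and $1$.

## 3 Generalizations

None of the implied constants in this section depend on the parameters of the process. We repeatedly use the estimate $\sum_{i=0}^{u-1}\lambda^i\asymp\min(u,(1-\lambda)^{-1})$ for $0\le\lambda<1$.

### 3.1 Random walk with momentum

Let $\mathbf v_t=\gamma\mathbf v_{t-1}+\boldsymbol\xi_t$ and $\mathbf x_t=\mathbf x_{t-1}+\mathbf v_t$, where $0\le\gamma<1$ and the velocity is stationary. Write $n_\gamma=(1-\gamma)^{-1}$. The mean squared distance at lag $u$ is proportional to

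$$
\sum_{i,j=1}^u\gamma^{|i-j|}\asymp u\min(u,n_\gamma),
$$

so we may take $\rho(u)=\min(u,\sqrt{n_\gamma u})$. For $k=2$ and $m\le n_\gamma$, the expression in Eq. 16 is of order one. For $m>n_\gamma$ we have $A(m)\asymp\sqrt{n_\gamma}\,(1+\log(m/n_\gamma))$. Hence

$$
D_2\asymp\log\bigl(2+(1-\gamma)n\bigr). \tag{18}
$$

Momentum removes the cost of the scales that it smooths out.

### 3.2 Random walk with drift

If the steps have mean $\boldsymbol\mu\ne\mathbf 0$, the mean squared distance is $u+\|\boldsymbol\mu\|^2u^2$. We may take $\rho(u)=\max(\sqrt u,\|\boldsymbol\mu\|u)$. Let $n_\mu=\|\boldsymbol\mu\|^{-2}$. For $k=2$ and $m\le n_\mu$, the expression in Eq. 16 is the harmonic sum. For $m>n_\mu$ we have $A(m)\lesssim\log(2+n_\mu)+\|\boldsymbol\mu\|\sqrt m$, and this is divided by $\|\boldsymbol\mu\|\sqrt m>1$. Therefore

$$
D_2\asymp\log\bigl(2+\min(n,\|\boldsymbol\mu\|^{-2})\bigr). \tag{19}
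$$

### 3.3 Discrete Ornstein-Uhlenbeck processes

#### 3.3.1 Isotropic potential

Let $\mathbf x_t=(1-\alpha)\mathbf x_{t-1}+\boldsymbol\xi_t$, with $\mathbf x_0=\mathbf 0$ and $0<\alpha\le1$. Put $\lambda=1-\alpha$ and $V(u)=\sum_{i=0}^{u-1}\lambda^{2i}$. Then

$$
\mathbb E\|\mathbf x_{s+u}-\mathbf x_s\|^2=V(u)+(1-\lambda^u)^2V(s).
$$

The second term is at most $(1-\lambda^{2u})/(1-\lambda^2)=V(u)$. Up to constants, the distances are therefore given by the profile $\rho(u)=\sqrt{\min(u,n_c)}$. Here $n_c=(\alpha(2-\alpha))^{-1}$ is the crossover time identified by Antognini and Sohl-Dickstein.

For $k=2$ the maximum in Eq. 16 is at $m=n$. The lags up to $n_c$ contribute a harmonic sum to $A(n)$, and the remaining lags contribute $O(1)$. Thus

$$
D_2\asymp\sqrt{1+n/n_c}\ \log\bigl(1+\min(n,n_c)\bigr). \tag{20}
$$

The first factor is the cost of drawing $n/n_c$ roughly equidistant pieces, and the second is the cost of drawing one piece. No picture avoids their product.

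#### 3.3.2 Curvature does not make a walk easier to draw

Now let $\mathbf x_t=(I-H)\mathbf x_{t-1}+\boldsymbol\xi_t$, with $\mathbf x_0=\mathbf 0$ and $H$ symmetric with eigenvalues $\alpha_i\in[0,1]$. Let $V_i$ be the noise variance along the $i$th eigenvector, and let $n_{c,i}\in[1,\infty]$ be the corresponding crossover time. Applying the preceding calculation to each coordinate gives the profile

$$
\rho(u)^2=\sum_iV_i\min(u,n_{c,i}).
$$

Because $\rho(u)/\sqrt u$ is nonincreasing, Eq. 16 becomes

$$
D_2\asymp\frac{\sqrt n}{\rho(n)}\sum_{u=1}^n\frac{\rho(u)}{u^{3/2}}\ \ge\ \sum_{u=1}^n\frac1u . \tag{21}
$$

The logarithmic lower bound therefore holds for every such spectrum of curvatures. As before, it passes to individual Gaussian trajectories whenever Eq. 1 holds.

### 3.4 Power laws near the critical exponent

Take $\rho(u)=u^\theta$, where $\theta=1/k+\varepsilon\le1$ and $\varepsilon>0$. The expression in Eq. 16 is $m^{-\varepsilon}\sum_{u\le m}u^{\varepsilon-1}$. It is at most the harmonic sum. Comparison with an integral also places it between $(1-(m+1)^{-\varepsilon})/\varepsilon$ and $1/\varepsilon$. Hence

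$$
D_k\asymp\min\bigl(1/\varepsilon,\ \log(n+1)\bigr). \tag{22}
$$

Letting $n\to\infty$ gives a lower bound for the whole real line. For the matching upper bound, take the picture of the times $-4^j,\dots,4^j$ from Eq. 15, translated so that $\mathbf p_0=\mathbf 0$. Send $2^{-j}t$ to $2^{-j\theta}\mathbf p_t$. These maps all satisfy Eq. 15 with $K\lesssim1/\varepsilon$. A diagonal subsequence converges at every dyadic rational, and the limit extends to $\mathbb R$ by continuity. We conclude that *the least distortion of $(\mathbb R,|s-t|^{1/k+\varepsilon})$ in $\mathbb R^k$ is $\asymp1/\varepsilon$.* For $k=2$ this is the rate of the divergence noted by Naor and Ren (2026).

## 4 Comparison to PCA projections

The planar PCA picture found by Antognini and Sohl-Dickstein is, to leading order, the Lissajous curve

$$
\mathbf p_t=\frac{\sqrt{2n}}\pi\Bigl(\cos\frac{\pi t}n,\ \frac12\cos\frac{2\pi t}n\Bigr).
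$$

Its endpoints are $\asymp\sqrt n$ apart, as they should be, but its first step has length $O(n^{-3/2})$. Its distortion is therefore $\Omega(n^{3/2})$. Every step has length $O(n^{-1/2})$, so even the middle half of the curve has distortion $\Omega(\sqrt n)$. This is no better than plotting time on a line. The same estimates hold for any fixed number of components.

The gap between these bounds and Eq. 17 is not caused by linearity. Suppose that the iterates are affinely independent and $d\ge n+k$. Given any picture, there is a linear map $B$ on the span of the vectors $\mathbf x_t-\mathbf x_0$ that sends them to $\mathbf p_t-\mathbf p_0$. Rescale the picture so that $\|B\|\le1$. Extend $B$ by $(I-BB^T)^{1/2}$ on $k$ further orthogonal directions, and by zero on the rest. The resulting matrix has orthonormal rows. Up to translation and scale, the optimal picture is thus also an orthogonal projection of the trajectory.

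Distortion is a worst-case measure, so one might hope to confine the error to a few iterates. The packing inequality rules this out. Scale a planar picture of the flat walk to have the true diameter $\sqrt n$. For $0<\eta\le1$, say that $t$ has an *$\eta$-false neighbor* if $\|\mathbf p_s-\mathbf p_t\|<\eta\sqrt{|s-t|}$ for some $s$. Let $X$ be the set of times that have none. We apply Eq. 12 to $X$, with $m=n$ and $\rho(u)=\eta\sqrt u$. The balls lie in a disc of radius $2\sqrt n$, so

$$
|X|\lesssim\frac{n}{\eta^2\log^2(n+1)}. \tag{23}
$$

For any fixed $\eta$ and any method of drawing, all but a vanishing fraction of the iterates have an $\eta$-false neighbor.

## 5 Random walks with decaying step sizes

Consider finally $\mathbf x_t=\mathbf x_{t-1}+\sigma_t\boldsymbol\xi_t$ with $\sigma_1\ge\dots\ge\sigma_n>0$. The distances no longer depend only on the lag, but a single number still controls the answer. Put

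$$
\tau_t=\sum_{s=t+1}^n\sigma_s^2,\qquad M=\max_{1\le t\le n}\frac{\tau_{t-1}}{\sigma_t^2},
$$

so that $d_{st}=\sqrt{|\tau_s-\tau_t|}$.

For a lower bound, let $t$ attain $M$. The values $\tau_{t-1},\dots,\tau_n$ descend from $M\sigma_t^2$ to zero in steps of at most $\sigma_t^2$. We can therefore choose one of them in each interval $[2i\sigma_t^2,(2i+1)\sigma_t^2]$ with $0\le i\le(M-1)/2$. The $i$th and $i'$th chosen values differ by between $|i-i'|\sigma_t^2$ and $3|i-i'|\sigma_t^2$. Eq. 17 and the trivial bound $D_2\ge1$ give $D_2\gtrsim\log(1+M)$.

For an upper bound, let $Q=9^J$ be the least power of 9 with $Q\ge6M$. For the flat walk in the plane, Section 2.4 has $K=J+1$ and $L_J=(J+1)\sqrt Q$. Dividing that picture by $L_J$ gives points $\mathbf f_0,\dots,\mathbf f_Q\in[0,1]^2$ with $\mathbf f_0=(0,0)$, $\mathbf f_Q=(1,1)$, and

$$
\frac1{\log Q}\sqrt{\frac{|i-i'|}Q}\lesssim\|\mathbf f_i-\mathbf f_{i'}\|\lesssim\sqrt{\frac{|i-i'|}Q}. \tag{24}
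$$

Let $G$ consist of zero and the numbers $4^h(1+3i/Q)$ with $h\in\mathbb Z$ and $i\in\{0,\dots,Q\}$. We draw zero at the origin and $4^h(1+3i/Q)$ at $2^h\bigl((1,1)+\mathbf f_i\bigr)$. This places scaled copies of the picture corner to corner along the diagonal.

Given $y<y'$ in $G$, cut $[y,y']$ at the powers of 4 into pieces of lengths $\ell_i$. Apart from at most two end pieces, these lengths form a geometric progression with ratio 4. By Eq. 24 the pictures of $y$ and $y'$ are at distance $\lesssim\sum_i\sqrt{\ell_i}\lesssim\sqrt{y'-y}$.

If there is more than one piece, each piece begins or ends at a power of 4, so its displacement has nonnegative coordinates. The squared distance is then at least the sum of the squared displacements. With one piece or with many, it is therefore $\gtrsim(y'-y)/\log^2Q$. Hence $G$, with the metric $\sqrt{|y-y'|}$, is drawn with distortion $\lesssim\log Q$.

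Now round each $\tau_t$ down to $G$, with an error between zero and $3\tau_t/Q$. For $s<t$ we have $\tau_s-\tau_t\ge\sigma_{s+1}^2\ge\tau_s/M$. Rounding changes this difference by at most $3\tau_s/Q\le(\tau_s-\tau_t)/2$, and so it changes the distortion by a bounded factor. We have shown that *for every nonincreasing schedule of step sizes,*

$$
D_2\asymp\log(1+M). \tag{25}
$$

A linear decay, or a decay by any fixed power of $t$, has $M$ of order $n$ and leaves the logarithm in place. The exponential schedule $\sigma_t^2=e^{-t/n_*}$ gives $D_2\asymp\log(2+\min(n,n_*))$.

## 6 Conclusions

We have found, up to constants, the least distortion in every fixed dimension $k\ge2$ of any trajectory whose distances are a nondecreasing function of the lag. For a high dimensional random walk, the polynomial distortion of the planar PCA picture can be reduced to order $\log n$ and no further, while a third dimension allows a constant. Eqs. 18–21 and 25 give the corresponding planar answers for momentum, drift, quadratic potentials and decaying step sizes. We have not optimized the constants. The results concern these model processes, and they apply to a training run to the extent that its pairwise distances are within a constant factor of one of them.
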